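# Asymptotically Exact Input-Output Uncertainty Comparisons with Many Input Parameters and Many Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $k$ simulated systems share a parametric input model fitted to $m$ observations, a comparison of their means must allow for both the fitting error and the error of $N$ simulation replications. The input-output uncertainty comparisons (IOU-C) of Song and Nelson (2019) do so conservatively, for fixed $k$ and a fixed number $p$ of input parameters. We propose a procedure that applies a higher-order jackknife within disjoint sections of the data. Under moment conditions we bound its coverage error from both sides in finite samples, without requiring the systems' gradients to differ. Suppose the input estimators are regular, the errors are sub-exponential, and the mean differences have known smoothness $s>1$. Then the coverage of the comparisons tends to exactly $1-\alpha$ whenever $N\to\infty$ and $(p/m)^s=o(1/m+1/N)$, and $\log k$ may grow at a stated rate. If the gradient differences are bounded away from zero or $N=O(m)$, the widths are asymptotically those of an oracle that knows all gradients and covariances. For two systems with normal inputs, we prove that no procedure attains the oracle's resolution uniformly unless this condition on $p$ holds.

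*Key words:* input uncertainty, multiple comparisons with the best, common input data effect, sectioning, jackknife

## 1. Introduction

A simulation model of a supply chain or a hospital can contain hundreds of rates and probabilities, each fitted to limited data. Errors in these values can change which design looks best, and further replications do not remove them. An analyst therefore needs to know which designs the data can rule out.

We consider $k$ systems with means $\eta_1(\theta),\dots,\eta_k(\theta)$. The common input parameter $\theta\in\mathbb R^p$ has an unknown true value $\theta^c$. The goal is a set of simultaneous confidence intervals (CIs) for $\eta_i(\theta^c)-\max_{\ell\ne i}\eta_\ell(\theta^c)$, known as multiple comparisons with the best (MCB). Three groups of papers bear on this goal.

The first group studies it directly. Song and Nelson (2019), henceforth SN, introduce IOU-C. They estimate gradients from $B$ simulation runs to exploit the *common-input-data (CID) effect*, by which shared input error partly cancels in a difference. Their Theorem 2 gives asymptotic validity for fixed $k$ and $p$ when $B=m^\gamma$ with $0<\gamma<2$. Gonzalez-Hodar et al. (2025) give a nonparametric counterpart for fixed $k$ and finite-horizon simulations. They prove an asymptotic lower bound on coverage when the simulation effort grows faster than the data size.

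The second group builds CIs for one simulated system. Closest to us, Glynn and Lam (2018) divide the input data into sections and simulate separately from each. We adopt that idea.

The third group estimates smooth functionals of a high-dimensional parameter. The rate $m^{-1/2}+(p/m)^{s/2}$ for smoothness $s$ comes from this literature (Nemirovski 2000, Koltchinskii and Zhilova 2021; see also Koltchinskii and Li 2023, Chang and Kuchibhotla 2026). Our bias correction is the generalized jackknife of Schucany et al. (1971), studied by Jiao and Han (2020) and used in high dimensions by Koltchinskii (2022). In that work the functional is known. Here it is observed only through noisy simulation. Moreover, its linear term vanishes precisely when the CID effect is strongest, so inference cannot rest on that term.

Our *sectioned IOU-C* procedure improves SN's Theorem 2 in four ways.

1. **Exact coverage.** Under moment conditions, Theorem 2 bounds the distance between the actual and nominal coverage in finite samples.
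2. **Cancelling CID effects.** For a fixed, twice continuously differentiable model with nondegenerate noise and bounded fourth moments, coverage is asymptotically exact for every $N\to\infty$, provided the number of data batches grows slowly. Only when a difference has zero gradient and zero Hessian do we need $N=O(m^2)$. The widths adapt to the order of cancellation (Corollary 1).
3. **Many parameters and systems.** Under Assumption 2 and with $N\ge m$, we may take $p=o(m^{1-1/s})$. If $p$ is smaller than this by a power of $m$, then $\log k$ may be a small power of $m$. When the gradient differences are bounded away from zero or $N=O(m)$, the widths match the oracle's, including the constant (Theorem 3).
4. **A sharp threshold.** For two systems with normal inputs, the oracle's resolution is uniformly attainable if and only if $(p/m)^s=o(1/m+1/N)$ (Corollary 2).

Like SN, we treat parametric inputs, so our results do not contain those of Gonzalez-Hodar et al. (2025). The contribution is theoretical, and the exponents in our error bounds are not optimized.

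Section 2 illustrates the difficulties. Sections 3 and 4 set up the comparisons and a polynomial model of CID effects. Section 5 gives the procedure, Section 6 its guarantees, and Section 7 the lower bounds. Proofs are in the electronic companion (EC) at the end.

## 2. Illustration

Take two systems and $m$ observations from $\mathrm N(\theta^c,I_p)$ with $\theta^c=0$, and let $\widehat\theta$ be the sample mean. Write $\Delta=\eta_1-\eta_2$ and $z_\alpha=\Phi^{-1}(1-\alpha)$.

First let $\Delta$ be linear, with input and simulation errors of equal variance. SN add one width for each error, at levels satisfying $(1-\alpha_1)(1-\alpha_2)=1-\alpha$. For $\alpha=0.1$, $\alpha_1=\alpha_2$ and consistent gradient estimates, the limiting coverage is $\Phi(\sqrt2z_{\alpha_1})\approx0.99$. The width is 1.8 times what is needed. The limit stated in their Theorem 2 should thus be read as a lower bound.

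Next let $\Delta(\theta)=\beta\theta_1-|\theta|^2$ and allow unlimited simulation. The plug-in upper bound at level $1-\alpha$ is $\Delta(\widehat\theta)+z_\alpha|\nabla\Delta(\widehat\theta)|/\sqrt m$. If $\beta=0$, it covers with probability $\Pr\{\chi^2_p\le4z_\alpha^2\}$ for every $m$. At the nominal level 0.95 with $p=20$, this is about 0.05. If $\beta=1$ and $\sqrt m\ll p\ll m$, the bias $-p/m$ dominates the width, and the coverage tends to zero.

We therefore need to calibrate the two errors jointly, to measure the variability of nonlinear terms, and to remove their bias.

## 3. Framework for the Comparisons

The data are $m$ i.i.d. records. An estimator $\widehat\theta_b$, such as the maximum likelihood estimator, maps $b$ records into a convex set $\Theta\subset\mathbb R^p$ that contains $\theta^c$.

A *replication* at $\theta\in\Theta$ returns $Y(\theta)\in\mathbb R^k$ with mean $(\eta_1(\theta),\dots,\eta_k(\theta))$. Its coordinates may use common random numbers. Different replications use independent random numbers, which are also independent of the data. Define
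$$\Delta_{i\ell}=\eta_i-\eta_\ell,\qquad \varepsilon_{i\ell}(\theta)=Y_i(\theta)-Y_\ell(\theta)-\Delta_{i\ell}(\theta),$$
and let $V_i(\theta)$ be the covariance matrix of $(\varepsilon_{i\ell}(\theta))_{\ell\ne i}$.

Throughout, $k\ge2$, $0<\alpha<1/2$ and $\mathcal L=\log(2k)$. For a vector or array, $|\cdot|$ is the Euclidean norm and $|\cdot|_\infty$ is the largest absolute entry. We write $\|X\|_q=(\mathrm E|X|^q)^{1/q}$.

Given upper bounds $U_{i\ell}$, define the coverage event
$$\mathcal C_i=\{\Delta_{i\ell}(\theta^c)\le U_{i\ell}\text{ for all }\ell\ne i\}.$$
This is the event in SN's Theorem 2. It yields MCB intervals through the following pathwise form of a known result.

**Theorem 1** (Chang and Hsu 1992). *Let $\mathcal I=\{i:\min_{\ell\ne i}U_{i\ell}\ge0\}$, $D_i^+=\max(0,\min_{\ell\ne i}U_{i\ell})$ and $D_i^-=-\max_{\ell\in\mathcal I\setminus\{i\}}U_{\ell i}$, where an empty maximum is 0. Let $i^*$ be a best system. On $\mathcal C_{i^*}$, we have $i^*\in\mathcal I$ and*
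$$\eta_i(\theta^c)-\max_{\ell\ne i}\eta_\ell(\theta^c)\in[D_i^-,D_i^+]\quad\text{for all }i.\tag{1}$$

Conversely, if $\mathcal I=\{i^*\}$, then $D_i^-=-U_{i^*i}$ for $i\ne i^*$, so (1) implies $\mathcal C_{i^*}$.

For a covariance matrix $\Omega$ with positive diagonal and $\xi\sim\mathrm N(0,\Omega)$, let $F_\Omega$ be the distribution function of $\max_\ell\xi_\ell/\Omega(\ell,\ell)^{1/2}$. Let $\tau(\Omega)$ be its $1-\alpha$ quantile. As in SN, we assume this quantile is computed exactly.

Our benchmark is an *oracle* that suffers no bias. It knows $\beta_{i\ell}=\nabla\Delta_{i\ell}(\theta^c)$, the matrix $V_i(\theta^c)$, and the asymptotic covariance $\Sigma$ of $\sqrt m(\widehat\theta_m-\theta^c)$. Its widths are
$$w^o_{i\ell}=\tau(\Omega_i^o)\,\Omega_i^o(\ell,\ell)^{1/2},\qquad \Omega_i^o(\ell,\ell')=\frac{\beta_{i\ell}^\top\Sigma\beta_{i\ell'}}m+\frac{V_i(\theta^c)(\ell,\ell')}N.$$
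Their natural scale is $\psi=(1/m+1/N)^{1/2}$.

## 4. A Polynomial Model of CID Effects

Fix integers $r\ge1$, $G\ge2$ and $J\ge2r$ with $K=GJ\le m$. Divide the data into $G$ *sections*, each made of $J$ *batches* of $b=\lfloor m/K\rfloor$ records. Let $\vartheta_{gt}$ be the estimate from batch $t$ of section $g$. These estimates are i.i.d., with mean $\mu$ and covariance $\Lambda$. We write $\vartheta_{gS}$ for their average over $t\in S$, and $\bar\vartheta_j$ for a generic average of $j$ of them.

For the analysis only, approximate $\Delta_{i\ell}$ by any polynomial $P_{i\ell}$ of degree at most $r$ with $P_{i\ell}(\theta^c)=\Delta_{i\ell}(\theta^c)$. Expand it as
$$P_{i\ell}(\mu+\Lambda^{1/2}x)=\sum_{d=0}^rA_{i\ell,d}[x,\dots,x],$$
where $A_{i\ell,d}$ is a symmetric $d$-linear form, identified with its array of coefficients. We interpret it as the order-$d$ difference between the CID effects on the two systems. SN retain only $d=1$.

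Let $\mathcal N=\{1,\dots,r-1\}\cup\{J\}$, and define the jackknife weights
$$c_j=\prod_{u\in\mathcal N\setminus\{j\}}\frac j{j-u},\qquad j\in\mathcal N.$$
Since $J\ge2r$, there is a constant $C$ depending only on $r$ such that
$$1\le c_J\le1+C/J,\qquad|c_j|\le C/J\quad(j<r).\tag{2}$$
These weights turn a polynomial into a U-statistic. This is the pathwise form of the classical bias cancellation.

**Proposition 1.** *Let $Q(x)=\sum_{d=0}^rA_d[x,\dots,x]$ with symmetric $A_d$. For any $x_1,\dots,x_J$, with subset averages $\bar x_S$,*
$$\sum_{j\in\mathcal N}c_j\binom Jj^{-1}\sum_{|S|=j}Q(\bar x_S)=\sum_{d=0}^r\binom Jd^{-1}\sum_{|T|=d}A_d[x_t:t\in T].$$

For independent centered $x_t$, the right side has mean $A_0$. It is also affine in each $x_t$. This will let us bound its higher moments by its variance, whatever the dimension and whichever order dominates.

## 5. Computing Confidence Interval Widths

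Choose an integer $R\ge J^r$. Set $R_J=R$ and $R_j=\lceil R/(J\binom Jj)\rceil$ for $j<r$.

**Sectioned IOU-C**

1. Compute the batch estimates $\vartheta_{gt}$.
2. For each section $g$, each $j\in\mathcal N$ and each $S\subset\{1,\dots,J\}$ of size $j$, run $R_j$ replications at $\vartheta_{gS}$. Call their average $\bar Y_{gS}$.
3. Form $Z_g=\sum_{j\in\mathcal N}c_j\binom Jj^{-1}\sum_{|S|=j}\bar Y_{gS}\in\mathbb R^k$.
4. For each $i$, let $(\widehat\Delta_{i\ell})_{\ell\ne i}$ be the sample mean of the $G$ vectors $(Z_{gi}-Z_{g\ell})_{\ell\ne i}$. Let $G\widehat\Omega_i$ be their sample covariance matrix with divisor $G$.
5. Set $w_{i\ell}=\tau(\widehat\Omega_i)\widehat\Omega_i(\ell,\ell)^{1/2}$, or $w_{i\ell}=0$ if $\widehat\Omega_i$ has a zero diagonal entry. Apply Theorem 1 with $U_{i\ell}=\widehat\Delta_{i\ell}+w_{i\ell}$.

The procedure estimates no derivatives and inverts no matrices. In each section, subsets of size $j$ receive $n_j=\binom JjR_j$ replications in total, where
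$$n_J=R,\qquad R/J\le n_j\le2R/J\quad(j<r).\tag{3}$$
The total number of replications is thus at most $GR(1+2r/J)$. As $J\to\infty$, bias correction uses a vanishing share of the budget.

## 6. Asymptotic Validity

### 6.1. A Two-Sided Bound on the Coverage Error

**Assumption 1.** There are $q\ge4$ and $\kappa\ge1$ such that the following hold.

(i) $\Lambda$ is positive definite, and $\|u^\top(\vartheta_{11}-\mu)\|_q\le\kappa(u^\top\Lambda u)^{1/2}$ for all $u\in\mathbb R^p$.

(ii) For each $i\ne\ell$ there is $\sigma_{i\ell}\ge0$ with $\sigma_{i\ell}\le\|\varepsilon_{i\ell}(\theta)\|_2\le\|\varepsilon_{i\ell}(\theta)\|_q\le\kappa\sigma_{i\ell}$ for all $\theta\in\Theta$.

If the polynomial model were exact, the covariance matrix of $(\widehat\Delta_{i\ell})_{\ell\ne i}$ would be
$$\Omega_i(\ell,\ell')=\frac1G\sum_{d=1}^r\binom Jd^{-1}\langle A_{i\ell,d},A_{i\ell',d}\rangle+\frac1G\sum_{j\in\mathcal N}\frac{c_j^2}{n_j}\,\mathrm E\,V_i(\bar\vartheta_j)(\ell,\ell'),\tag{4}$$
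where $\langle\cdot,\cdot\rangle$ is the entrywise inner product. Put $v_{i\ell}=\Omega_i(\ell,\ell)^{1/2}$. We measure the approximation error and the input estimator's bias by
$$e_{i\ell}=\max_{j\in\mathcal N}\|(\Delta_{i\ell}-P_{i\ell})(\bar\vartheta_j)\|_q,\qquad\rho=\sqrt K\,|\Lambda^{-1/2}(\mu-\theta^c)|+\max_{i\ne\ell}\frac{e_{i\ell}}{v_{i\ell}}.$$

**Theorem 2.** *Suppose Assumption 1 holds and all $v_{i\ell}>0$. Set*
$$M=k^{2/q}(q\kappa^2)^{r/2},\qquad\delta=(M^6\mathcal L^7/G)^{1/8}+(M\rho)^{1/2}.$$
*There is $C$, depending only on $r$ and $\alpha$, such that for every $i$:*

*(a) $|\Pr(\mathcal C_i)-(1-\alpha)|\le C\delta$.*

*(b) With probability at least $1-C\delta$, $\ \max_{\ell\ne i}|w_{i\ell}/(\tau(\Omega_i)v_{i\ell})-1|\le C\delta$.*

*(c) $\sup_x\big|\Pr\{\max_{\ell\ne i}(\Delta_{i\ell}(\theta^c)-\widehat\Delta_{i\ell})/v_{i\ell}\le x\}-F_{\Omega_i}(x)\big|\le C\delta$.*

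Any term of (4) may dominate, different terms may dominate for different pairs, and $\Omega_i$ may be singular. If the differences are polynomials of degree at most $r$ and the input estimator is unbiased, then $\rho=0$. For given $q$ and $\kappa$, the bound is then free of $p$, $m$ and $R$.

### 6.2. A Fixed Model

We first return to the setting of SN.

**Corollary 1.** *Fix $k$, $p$, the simulator and an interior point $\theta^c$ of $\Theta$. Suppose that:*

- *$\sqrt b(\widehat\theta_b-\theta^c)$ converges in distribution to $\mathrm N(0,\Sigma)$, with $\Sigma$ positive definite;*
- *near $\theta^c$, each $\Delta_{i\ell}$ is $r$ times continuously differentiable;*
- *near $\theta^c$, each $\varepsilon_{i\ell}(\theta)$ has bounded fourth moment and variance bounded away from zero.*

*Let $d_{i\ell}$ be the least $d\in\{1,\dots,r\}$ with $\nabla^d\Delta_{i\ell}(\theta^c)\ne0$, or $\infty$ if there is none. Let $N=N_m\to\infty$, with $N=O(m^r)$ if some $d_{i\ell}=\infty$. Take $R=\lfloor N/(G(1+2r/J))\rfloor$. Then there is a sequence $K_m\to\infty$ such that the following hold whenever $G,J\to\infty$ with $GJ\le K_m$.*

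*(a) $\Pr(\mathcal C_i)\to1-\alpha$ for all $i$. If the best system is unique, the probability of (1) also tends to $1-\alpha$.*

*(b) $w_{i\ell}=O_p(G^{(d-1)/2}m^{-d/2}+N^{-1/2})$ with $d=d_{i\ell}$. The first term is absent if $d=\infty$.*

*(c) If $V_i$ is continuous at $\theta^c$, and either $N=O(m)$ or $d_{i\ell}=1$ for all $\ell\ne i$, then $w_{i\ell}/w_{i\ell}^o\to1$ in probability.*

The choice $r=2$ corresponds to SN's smoothness condition. Our noise condition is imposed on differences, uniformly near $\theta^c$, whereas their higher-moment conditions are averaged over a regression design. The sequence $K_m$ is not explicit because weak convergence carries no rate. Theorem 3 gives explicit tuning under quantitative assumptions.

When first-order CID effects cancel and simulation is plentiful, (b) gives widths of order at most $\sqrt G/m$, where $G$ may diverge arbitrarily slowly. Because $G$ diverges, this does not conflict with the impossibility results of Bei and Navjeevan (2026) for exact inference at scale $1/m$.

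### 6.3. Many Parameters and Many Systems

**Assumption 2.** There are $L\ge1$, $s\in(1,r+1]$ and a covariance matrix $\Sigma$ with eigenvalues in $[1/L,L]$ such that the following hold for all $b\ge L$, $q\ge2$, $\theta\in\Theta$, unit vectors $u$ and $i\ne\ell$.

(i) $|\mathrm E\widehat\theta_b-\theta^c|\le L\sqrt p/b$, $\ \|b\,\mathrm{Cov}(\widehat\theta_b)-\Sigma\|_{\rm op}\le L/\sqrt b$, and $\|u^\top(\widehat\theta_b-\mathrm E\widehat\theta_b)\|_q\le Lq/\sqrt b$.

(ii) $|\Delta_{i\ell}(\theta)-P_{i\ell}(\theta)|\le L|\theta-\theta^c|^s$, where $P_{i\ell}$ is a polynomial of degree at most $r$. Its derivatives of orders $1,\dots,r$ at $\theta^c$ have operator norm at most $L$ as multilinear forms.

(iii) $\|\varepsilon_{i\ell}(\theta)\|_2\ge1/L$, $\ \|\varepsilon_{i\ell}(\theta)\|_q\le Lq$, and $|V_i(\theta)-V_i(\theta^c)|_\infty\le L|\theta-\theta^c|$.

By Bernstein's inequality, (i) holds for the sample means of independent, uniformly sub-exponential input processes with variances bounded below. Examples are Poisson, exponential and Bernoulli inputs whose means lie in fixed compact subsets of the interiors of their ranges. Condition (ii) follows from Taylor's theorem when the differences have bounded Hölder $C^s$ norms.

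Define
$$\lambda=\min\{N,\ \psi\,(m/p)^{s/2}\},\qquad a=\frac1{16r},\qquad a'=\frac a{32r},$$
and use the tuning
$$G=J=\lfloor\lambda^a\rfloor,\qquad N'=\min\{N,m\lambda\},\qquad R=\lfloor N'/(G+2r)\rfloor.\tag{5}$$
This uses at most $N$ replications. It requires knowing $s$ but not $L$.

**Theorem 3.** *There is $C$, depending only on $(r,s,L,\alpha)$, with the following property. If Assumption 2 holds, $\lambda\ge C$ and $\log(2k)\le\lambda^{a'}$, then under (5), for every $i$:*

*(a) $|\Pr(\mathcal C_i)-(1-\alpha)|\le C\lambda^{-a'}$.*

*(b) With probability at least $1-C\lambda^{-a'}$, $\ \max_{\ell\ne i}w_{i\ell}\le C\psi\sqrt{\mathcal L}$.*

*(c) If $N\le Lm$ or $\min_{\ell\ne i}|\beta_{i\ell}|\ge1/L$, then with probability at least $1-C\lambda^{-a'}$, $\ \max_{\ell\ne i}|w_{i\ell}/w^o_{i\ell}-1|\le C\lambda^{-a'}$.*

We have $\lambda\to\infty$ exactly when $N\to\infty$ and $(p/m)^s=o(1/m+1/N)$. In particular, $N$ may be much smaller than $p$, in which case SN's regression cannot be fitted.

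## 7. Limits of Resolution

Let $k=2$ and $\Theta=\mathbb R^p$, and let the records be $\mathrm N(\theta^c,I_p)$. Let $Y_2=0$, and let $Y_1(\theta)$ be $\Delta(\theta)$ plus standard normal noise. Let $\mathcal P$ be the class of instances $(\Delta,\theta^c)$ that satisfy Assumption 2(ii) with $L=1$ and have $|\nabla\Delta(\theta^c)|=1$. The rest of Assumption 2 then holds for the sample mean, and the oracle width is $z_\alpha\psi$.

A *procedure* computes an upper bound $U$ for $\Delta(\theta^c)$ from the data and at most $N$ replications. It may randomize and choose its design points adaptively. It eliminates system 1 when $U<0$.

**Theorem 4.** *Suppose $\Pr\{\Delta(\theta^c)\le U\}\ge1-\alpha$ throughout $\mathcal P$.*

*(a) For every $x>0$, some instance in $\mathcal P$ has $\Delta(\theta^c)=-x\psi$ and $\Pr\{U<0\}\le\Phi(x-z_\alpha)$.*

*(b) If $p\ge2$, some instance in $\mathcal P$ has*
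$$\Delta(\theta^c)=-\frac12\Big(\frac{p-1}{256m}\Big)^{s/2}\quad\text{and}\quad\Pr\{U<0\}\le\alpha+0.81^{\,p-1}.$$
*This holds even if the function $\Delta$ is revealed to the procedure.*

Part (a) shows that the oracle's elimination probability cannot be uniformly improved. Part (b) adapts the bump constructions of Nemirovski (2000) and Koltchinskii and Zhilova (2021) to elimination. Its exponentially small error term settles the boundary case $(p/m)^{s/2}\asymp\psi$.

Call a sequence of procedures *oracle-efficient* if its worst-case coverage over $\mathcal P$ is at least $1-\alpha-o(1)$ and
$$\sup_{\mathcal P}\big|\Pr\{U<0\}-\Phi(-\Delta(\theta^c)/\psi-z_\alpha)\big|\to0.$$

**Corollary 2.** *Fix $r$ and $s\in(1,r+1]$, let $m,N\to\infty$, and let $p$ vary arbitrarily. An oracle-efficient sequence exists if and only if $(p/m)^s=o(1/m+1/N)$. In that case sectioned IOU-C with tuning (5) is oracle-efficient.*

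# Electronic Companion

## EC.1. Tools

We use four known facts. In them, $\Gamma$ is any correlation matrix of order $k-1$, $h>0$, and $C$ is universal.

**(T1)** If $q\ge2$, $X,Y\in L^q$ and $\mathrm E[Y|X]=0$, then $\|X+Y\|_q^2\le\|X\|_q^2+(q-1)\|Y\|_q^2$ (Rio 2009).

**(T2)** $F_\Gamma(x+h)-F_\Gamma(x)\le Ch\sqrt{\mathcal L}$ (Nazarov's inequality; Chernozhukov et al. 2017, Lemma A.1).

**(T3)** $\Phi^{-1}(F_\Gamma(x+h))\ge\Phi^{-1}(F_\Gamma(x))+h$. This is Gaussian isoperimetry (Borell 1975) applied to a maximum of unit linear forms, which is 1-Lipschitz.

**(T4)** For each $x$ there is a smooth $f$ with $\mathbf 1\{\max_\ell y_\ell\le x\}\le f(y)\le\mathbf 1\{\max_\ell y_\ell\le x+h\}$. At every point, the absolute values of its second partial derivatives sum to at most $C\mathcal L/h^2$, and those of its third to at most $C\mathcal L^2/h^3$. It is a smooth step composed with the soft maximum of parameter $2\mathcal L/h$ (Chernozhukov et al. 2013, Appendix A).

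Let $\Gamma'$ be another correlation matrix with $|\Gamma-\Gamma'|_\infty\le t$. By Gaussian interpolation, the expectations of $f$ under $\mathrm N(0,\Gamma)$ and $\mathrm N(0,\Gamma')$ differ by at most $Ct\mathcal L/h^2$. Take $h=t^{1/3}\mathcal L^{1/6}$ and apply (T2), then (T3), to obtain
$$\sup_x|F_\Gamma(x)-F_{\Gamma'}(x)|\le C(t\mathcal L^2)^{1/3},\qquad|\tau(\Gamma)-\tau(\Gamma')|\le C_\alpha(t\mathcal L^2)^{1/3}.\tag{6}$$
The second bound holds when $t\mathcal L^2$ is below a constant depending on $\alpha$. Finally, a single coordinate and the union bound give $z_\alpha\le\tau(\Gamma)\le C_\alpha\sqrt{\mathcal L}$.

## EC.2. Proof of Proposition 1

The $c_j$ are the Lagrange weights for evaluation at 0 from the $r$ nodes $1/j$. Hence $\sum_jc_j\pi(1/j)=\pi(0)$ for every polynomial $\pi$ of degree at most $r-1$. Taking $\pi=1$ handles $d=0$.

For $1\le d\le r$, expand
$$A_d[\bar x_S,\dots,\bar x_S]=j^{-d}\sum_{t_1,\dots,t_d\in S}A_d[x_{t_1},\dots,x_{t_d}].$$
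Write $(j)_u=j(j-1)\cdots(j-u+1)$. A tuple with $u$ distinct indices lies in a fraction $(j)_u/(J)_u$ of the subsets of size $j$. Its total coefficient is therefore $\sum_jc_jj^{-d}(j)_u/(J)_u$.

Now $j^{-d}(j)_u$ is a polynomial in $1/j$ of degree at most $d-1$, with constant term $\mathbf 1\{u=d\}$. So tuples with repeated indices vanish, and the others have coefficient $1/(J)_d$. Each set $T$ of size $d$ has $d!$ orderings, which gives the result. ∎

## EC.3. Proof of Theorem 2

Averaging over disjoint blocks to restore normality of a degenerate statistic is a known device; see, for example, Zaremba et al. (2013). Step 1 below is the standard hypercontractivity induction (cf. Mossel et al. 2010). Steps 3–5 follow the smoothing method of Chernozhukov et al. (2013).

Fix $i$ and omit it from subscripts. Let $\Gamma$ be the correlation matrix of $\Omega$, and put $H=(q\kappa^2)^{r/2}$. We may assume that $\delta$ is below a small constant depending on $(r,\alpha)$, since otherwise the claims are trivial. Then $\rho\le1$ and $G\ge M^2$. Because $qk^{2/q}\ge2\log k\ge\mathcal L$, the definitions give
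$$q\le M^2,\qquad k^{1/q}\sqrt{\mathcal L}\le M,\qquad M^3\mathcal L^{7/2}G^{-1/2}\le\delta^4,\qquad M\rho\le\delta^2.\tag{7}$$

**Step 1: A dimension-free moment bound.** Fix a section $g$ and let $x_t=\Lambda^{-1/2}(\vartheta_{gt}-\mu)$. For $Q=\sum_{T\subset\{1,\dots,J\}}B_T[x_t:t\in T]$ with arbitrary multilinear forms $B_T$, we claim that
$$\|Q\|_q^2\le\sum_T(q\kappa^2)^{|T|}|B_T|^2.\tag{8}$$
We use induction on the number of vectors. The claim is trivial for a constant. Write $Q=Q_0+\sum_{u=1}^pQ_ux_{J,u}$, where $Q_0,\dots,Q_p$ are of the same form in $x_1,\dots,x_{J-1}$. Apply (T1), then Assumption 1(i) conditionally on $x_1,\dots,x_{J-1}$, and then the triangle inequality in $L^{q/2}$:
$$\|Q\|_q^2\le\|Q_0\|_q^2+q\kappa^2\Big\|\sum_{u=1}^pQ_u^2\Big\|_{q/2}\le\|Q_0\|_q^2+q\kappa^2\sum_{u=1}^p\|Q_u\|_q^2.$$
The induction hypothesis now gives (8).

**Step 2: Decomposition.** By Proposition 1, $Z_{gi}-Z_{g\ell}-\Delta_\ell(\theta^c)=W_{g\ell}+W'_{g\ell}$, where
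$$W_{g\ell}=\sum_{d=1}^r\binom Jd^{-1}\sum_{|T|=d}A_{\ell,d}[x_t:t\in T]+\sum_{j\in\mathcal N}\frac{c_j}{n_j}\sum_{u=1}^{n_j}\varepsilon_\ell^{(g,j,u)},$$
$$W'_{g\ell}=P_\ell(\mu)-P_\ell(\theta^c)+\sum_{j\in\mathcal N}c_j\binom Jj^{-1}\sum_{|S|=j}(\Delta_\ell-P_\ell)(\vartheta_{gS}).$$
Here $\varepsilon_\ell^{(g,j,u)}$ lists the simulation errors at subsets of size $j$.

Terms of $W_g$ that belong to different sets $T$ or different replications are uncorrelated, and the simulation errors have conditional mean zero given the data. So $W_g$ has mean zero and covariance $G\Omega$. Apply (8) to the polynomial part. Then add the simulation errors one at a time, using (T1) and Assumption 1(ii). This gives $\|W_{g\ell}\|_q\le H\sqrt G\,v_\ell$.

By (4), $|A_{\ell,d}|\le v_\ell(G\binom Jd)^{1/2}\le v_\ell K^{d/2}$ for $d\ge1$. The Cauchy–Schwarz inequality yields
$$|P_\ell(\theta^c)-P_\ell(\mu)|\le\sum_{d=1}^r|A_{\ell,d}|(\rho/\sqrt K)^d\le r\rho v_\ell.$$
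Together with (2), this gives $\|W'_{g\ell}\|_q\le C\rho v_\ell$.

Set $X_{g\ell}=W_{g\ell}/(\sqrt Gv_\ell)$ and $X'_{g\ell}=W'_{g\ell}/(\sqrt Gv_\ell)$. The vectors $X_g$ are i.i.d. and centered, with covariance $\Gamma$, and
$$\frac{\widehat\Delta_\ell-\Delta_\ell(\theta^c)}{v_\ell}=G^{-1/2}\sum_g(X_{g\ell}+X'_{g\ell}).$$
Taking a maximum over at most $k$ coordinates costs a factor $k^{1/q}$ in $L^q$. Hence, by (7),
$$\big\||X_g|_\infty\big\|_q\le M,\qquad\big\||X'_g|_\infty\big\|_q\le C\delta^2/\sqrt{G\mathcal L}.\tag{9}$$

**Step 3: Proof of (c).** Take $h=\delta/\sqrt{\mathcal L}$ and $f$ from (T4). In $\mathrm Ef(-G^{-1/2}\sum_gX_g)$, replace the $X_g$ one at a time by independent $\xi_g\sim\mathrm N(0,\Gamma)$. The first two moments agree, and $\mathrm E|\xi_g|_\infty^3\le C\mathcal L^{3/2}\le CM^3$. Taylor's theorem, (7) and (9) bound the total change by
$$CM^3\mathcal L^2h^{-3}G^{-1/2}\le C\delta.$$
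By (9) and Markov's inequality, $\Pr\{|G^{-1/2}\sum_gX'_g|_\infty>h\}\le C\delta$. The probability in (c) therefore lies between $F_\Gamma(x-2h)-C\delta$ and $F_\Gamma(x+2h)+C\delta$. Now (T2) proves (c).

**Step 4: Proof of (b).** Let $\widehat S$ be the sample covariance matrix of the vectors $X_g+X'_g$, so that $\widehat\Omega(\ell,\ell')=v_\ell v_{\ell'}\widehat S(\ell,\ell')$. We bound the three contributions to $\mathrm E|\widehat S-\Gamma|_\infty$.

- By (T1) in $L^{q/2}$, each entry of $G^{-1}\sum_gX_gX_g^\top-\Gamma$ has norm at most $2H^2\sqrt{q/G}$. The largest absolute entry thus has mean at most $2k^{4/q}H^2\sqrt{q/G}\le2M^3/\sqrt G$.
- By (T1), the sample mean $\bar X$ satisfies $\mathrm E|\bar X|_\infty^2\le qM^2/G\le M^3/\sqrt G$.
- By (9) and Cauchy–Schwarz, the terms involving $X'$ contribute at most $CM/\sqrt G$.

Put $t=\delta^3/\mathcal L^2$. By Markov's inequality and (7), the event $\mathcal A=\{|\widehat S-\Gamma|_\infty\le t\}$ has probability at least $1-C\delta$. On $\mathcal A$, the correlation matrix of $\widehat\Omega$ is within $Ct$ of $\Gamma$ entrywise. Writing $\widehat\tau=\tau(\widehat\Omega)$ and using (6), we have on $\mathcal A$
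$$|F_\Gamma(\widehat\tau)-(1-\alpha)|\le C\delta,\qquad|\widehat\tau-\tau(\Gamma)|\le C\delta,\qquad|w_\ell/v_\ell-\widehat\tau|\le Ct\sqrt{\mathcal L}.\tag{10}$$
Since $\tau(\Gamma)\ge z_\alpha>0$, (b) follows.

**Step 5: Proof of (a).** By (10) and (T2), on $\mathcal A$ we have $|F_\Gamma(w_\ell/v_\ell)-(1-\alpha)|\le C_1\delta$ for every $\ell$. Choose constants $x_\pm$ with $F_\Gamma(x_\pm)=1-\alpha\pm2C_1\delta$. On $\mathcal A$, every $w_\ell/v_\ell$ lies in $[x_-,x_+]$. Thus, on $\mathcal A$, the event $\mathcal C_i$ is sandwiched between the events in (c) at $x_-$ and at $x_+$. This proves (a). ∎

## EC.4. Proof of Corollary 1

Let $\zeta_b=\sqrt b(\widehat\theta_b-\theta^c)$. For each fixed $t>0$, the moments of $\zeta_b$ conditional on $|\zeta_b|\le t$ converge to their normal counterparts. A diagonal argument gives $t_b\to\infty$ with $t_b=o(\sqrt b)$ such that, conditional on $|\zeta_b|\le t_b$, all moments of order at most $4r$ converge to those of $\mathrm N(0,\Sigma)$. Let $\mu$ and $\Lambda$ now refer to this conditional law of $\widehat\theta_b$.

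Let $P_{i\ell}$ be the degree-$r$ Taylor polynomial at $\theta^c$, and let $\Theta_b$ be the ball of radius $t_b/\sqrt b$ about $\theta^c$. There is a sequence $\omega_b\downarrow0$ that, for large $b$, bounds each of
$$\Pr\{|\zeta_b|>t_b\},\qquad\sqrt b\,|\mu-\theta^c|,\qquad\max_{i\ne\ell}\sup_{\theta\in\Theta_b\setminus\{\theta^c\}}\frac{|\Delta_{i\ell}(\theta)-P_{i\ell}(\theta)|}{|\theta-\theta^c|^r}.$$
Choose $K_m\to\infty$ with $K_m\le\sqrt m$, $K_m^r=o(N)$ and $K_m^r\omega_{\lfloor\sqrt m\rfloor}\to0$. Then $R\ge J^r$ eventually, $GR/N\to1$ and $Kb/m\to1$.

Condition on all $K$ batch estimates lying in $\Theta_b$. They remain i.i.d., and any probability changes by at most $K\omega_b\to0$. Assumption 1 holds on $\Theta_b$ with $q=4$ and bounded $\kappa$, so $M$ is bounded. Also $e_{i\ell}\le C\omega_bb^{-r/2}$ and $|\mu-\theta^c|=o(m^{-1/2})$.

The order-$u$ term of $v_{i\ell}^2$ in (4) is comparable to $G^{u-1}m^{-u}|\nabla^uP_{i\ell}(\mu)|^2$. If $d=d_{i\ell}$ is finite, then $|\nabla^uP_{i\ell}(\mu)|$ is $O(m^{-(d-u)/2})$ for $u<d$, has a positive limit for $u=d$, and is bounded for $u>d$. With (2) and (3), this gives
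$$v_{i\ell}^2\asymp G^{d-1}m^{-d}+N^{-1}.$$
If $d=\infty$, then $P_{i\ell}$ is constant and $v_{i\ell}^2\asymp N^{-1}$. In both cases $v_{i\ell}\ge m^{-r/2}/C$. Hence $\rho\le CK^{r/2}\omega_b\to0$, and so $\delta\to0$.

Theorem 2 now gives (b) and the first claim of (a). Theorem 2(c), applied to both orders of each pair, also shows that $\widehat\Delta_{i\ell}$ is consistent. If the best system is unique, it follows that $\Pr\{\mathcal I=\{i^*\}\}\to1$. Theorem 1 and its converse give the second claim of (a).

For (c), the first-order term of (4) is $(\beta_{i\ell}^\top\Sigma\beta_{i\ell'}+o(1))/m$. The higher-order terms are $O(G/m^2)=o(1/m)$. The simulation term is $(V_i(\theta^c)(\ell,\ell')+o(1))/N$. Thus $|\Omega_i-\Omega_i^o|_\infty=o(\psi^2)$, while the hypothesis of (c) gives $\Omega_i^o(\ell,\ell)\ge\psi^2/C$. Apply (6) and Theorem 2(b). ∎

## EC.5. Proof of Theorem 3

Constants depend only on $(r,s,L,\alpha)$, and $\lambda$ is large. We have $(p/m)^{s/2}\le\psi/\lambda\le2/\lambda$ and $s\le2r$, so $p/m\le C\lambda^{-16a}$. Since $K\le\lambda^{2a}$, it follows that $b\asymp m/K$ and
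$$b^{-1/2}\le\nu:=\sqrt{p/b}\le C\lambda^{-7a}.$$
Also $N'\ge\lambda$, so $R\ge J^r$ and the design is admissible. The eigenvalues of $b\Lambda$ lie in $[1/(2L),2L]$.

**Coverage.** Assumption 1 holds with $q=4\mathcal L$ and $\kappa\le Cq$. Therefore $M\le C\mathcal L^{3r/2}\le C\lambda^a$, and
$$M^6\mathcal L^7/G\le C\mathcal L^{16r}\lambda^{-a}\le C\lambda^{-a/2}.$$
The first term of $\rho$ is at most $C\sqrt K\nu\le C\lambda^{-6a}$.

Minkowski's inequality over coordinates, and then over batches, gives $\big\||\bar\vartheta_j-\theta^c|\big\|_{qs}\le Cq\nu$. Thus
$$e_{i\ell}\le C(q\nu)^s\le C\lambda^{(a+a')s}\psi/\lambda.$$
The $j=J$ term of (4) gives $v_{i\ell}\ge1/(L\sqrt{N'})$. Moreover $\psi^2N'\le\lambda+1$ and $(a+a')s\le1/4$. Hence $e_{i\ell}/v_{i\ell}\le C\lambda^{-1/4}\le C\lambda^{-4a}$. Altogether,
$$\delta\le C(\lambda^{-a/16}+\lambda^{-3a/2})\le C\lambda^{-a'},$$
and Theorem 2(a) proves (a).

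**Widths.** Since $|\mu-\theta^c|\le L\nu$, the derivatives of $P_{i\ell}$ at $\mu$ have bounded operator norms, and $|\nabla P_{i\ell}(\mu)-\beta_{i\ell}|\le C\nu$. Using $Kb=m(1+O(1/b))$, the $d=1$ term of (4) is
$$K^{-1}\nabla P_{i\ell}(\mu)^\top\Lambda\nabla P_{i\ell'}(\mu)=(\beta_{i\ell}^\top\Sigma\beta_{i\ell'}+O(\nu))/m.$$

For $d\ge2$, fixing all but one index of $A_{i\ell,d}$ gives a vector of norm at most $Cb^{-d/2}$. So $|A_{i\ell,d}|^2\le Cp^{d-1}b^{-d}$. As $G\binom Jd\ge K$, these terms contribute $O(\nu^2/m)$.

For the simulation term, (2) and (3) give $\sum_jc_j^2/n_j=(1+O(1/J))/R$. We also have
$$|\mathrm EV_i(\bar\vartheta_j)-V_i(\theta^c)|_\infty\le C\nu,\qquad GR=N'(1+O(\lambda^{-a})),\qquad0\le\frac1{N'}-\frac1N\le\frac1{m\lambda}.$$
Combining these estimates yields
$$|\Omega_i-\Omega_i^o|_\infty\le C\lambda^{-a}\psi^2.\tag{11}$$
In particular $v_{i\ell}\le C\psi$, and Theorem 2(b) gives (b).

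Under the hypothesis of (c), $\Omega_i^o(\ell,\ell)\ge\psi^2/C$. By (11), the diagonal entries of the two matrices have ratio $1+O(\lambda^{-a})$, and their correlations differ by $O(\lambda^{-a})$. By (6),
$$|\tau(\Omega_i)-\tau(\Omega_i^o)|\le C\lambda^{-(a-2a')/3}\le C\lambda^{-a'}.$$
Theorem 2(b) now gives (c). ∎

## EC.6. Proofs of Theorem 4 and Corollary 2

**Theorem 4(a).** The first instance has $\Delta(\theta)=\theta_1-x\psi$ and $\theta^c=0$. The second has $\Delta(\theta)=\theta_1-x\psi+x/(N\psi)$ and $\theta^c=(x/(m\psi),0,\dots,0)$. Both lie in $\mathcal P$. In the second the true difference is zero, so $\Pr\{U<0\}\le\alpha$ there.

Subtract from each output the known first coordinate of its design point. Whatever the design, the procedure is then a randomized function of the $m$ records and $N$ further i.i.d. normal variables with unit variance. The mean vectors of all these observations under the two instances are at distance
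$$\Big(\frac{mx^2}{m^2\psi^2}+\frac{Nx^2}{N^2\psi^2}\Big)^{1/2}=x.$$
The Neyman–Pearson lemma gives $\Pr\{U<0\}\le\Phi(x-z_\alpha)$ in the first instance.

**Theorem 4(b).** Put $\varrho=\frac12\sqrt{(p-1)/m}$, $h=\frac12(\varrho/8)^s$ and $n=2^{p-1}$. Consider the ball of radius $\varrho$ about 0 in the hyperplane $\{\theta_1=0\}$. By comparison of volumes, a maximal $\varrho/2$-separated subset has at least $n$ points. Choose $n$ of them, $y_1,\dots,y_n$.

Let $\varphi:\mathbb R^p\to[0,1]$ be smooth, equal to 1 for $|y|\le1/8$ and to 0 for $|y|\ge1/4$. For signs $\zeta_u$ with $\zeta_{2j}=-\zeta_{2j-1}$, set
$$\Delta(\theta)=\theta_1+h\sum_{u=1}^n\zeta_u\,\varphi\big((\theta-y_u)/\varrho\big).$$
At most one summand is nonzero at any point. For $\theta^c=y_u$, take $P(\theta)=\theta_1+h\zeta_u$. Then $\Delta-P$ vanishes within distance $\varrho/8$ of $y_u$, and elsewhere $|\Delta-P|\le2h\le|\theta-y_u|^s$. So $(\Delta,y_u)\in\mathcal P$, and $\Delta(y_u)=h\zeta_u$.

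Let $f_u$ be the likelihood ratio of the data under $y_u$ relative to $0$. Then $\mathrm E_0f_u^2=e^{m|y_u|^2}\le e^{(p-1)/4}$. Let $Q_+$ and $Q_-$ be the uniform mixtures of the data laws over the points with positive and negative signs. Their total variation distance satisfies
$$\mathrm{TV}(Q_+,Q_-)^2\le\mathrm E_0\Big(\frac1n\sum_{j=1}^{n/2}\zeta_{2j}(f_{2j}-f_{2j-1})\Big)^2.$$
Average the right side over independent fair signs $\zeta_{2j}$. The cross terms vanish, and since $f_u\ge0$ the result is at most $e^{(p-1)/4}/n$. Some choice of signs therefore gives
$$\mathrm{TV}(Q_+,Q_-)\le(e^{1/4}/2)^{(p-1)/2}\le0.81^{\,p-1}.$$

Fix these signs. The simulator is now the same in all $n$ instances, so $U$ is one fixed randomized function of the data. At every positive point, coverage forces $\Pr\{U<0\}\le\alpha$. The average of $\Pr\{U<0\}$ over the negative points is thus at most $\alpha+0.81^{\,p-1}$, and one of them satisfies the claim. ∎

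**Corollary 2.** If the condition holds, then $\lambda\to\infty$. Theorem 3 gives coverage tending to $1-\alpha$ and $w_{12}/\psi\to z_\alpha$ in probability, uniformly over $\mathcal P$. Theorem 2(c) and (11) show that $(\widehat\Delta_{12}-\Delta(\theta^c))/\psi$ is uniformly asymptotically standard normal. Together these give oracle efficiency.

Otherwise, along a subsequence, $(p/m)^{s/2}\ge c_0\psi\ge c_0m^{-1/2}$ for some $c_0>0$. Since $s>1$, $p\to\infty$ along it, so the gap in Theorem 4(b) is eventually at least $c_1\psi$ for some $c_1>0$. Apply Theorem 4(b) with $\alpha+o(1)$ in place of $\alpha$. Any asymptotically valid procedure then has elimination probability at most $\alpha+o(1)$ at an instance with that gap. Oracle efficiency would require at least $\Phi(c_1-z_\alpha)-o(1)$, and $\Phi(c_1-z_\alpha)>\alpha$. ∎
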